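\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}

\begin{document}
\title{Pirates and Treasure is PSPACE-Complete on Planar Graphs of Treewidth Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Pirates and Treasure, two players move ships along the edges of a graph and collect the treasure on unvisited vertices. Stewart proved that the game is NP-hard, and conjectured that it stays NP-hard on cubic graphs and on 3-connected graphs.

We prove that, with one ship each and treasure values $1$ and $2$, the game is PSPACE-complete on graphs that are at once cubic, 3-connected, planar and of treewidth three. With all values equal to $1$, it is PSPACE-complete on induced subgraphs of the square grid with maximum degree and treewidth at most three. With values $1$, $3$ and $4$, it is PSPACE-complete on full rectangular grids. In contrast, for any fixed number of ships, the game can be solved in polynomial time on graphs of treewidth at most two.
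\end{abstract}

\section{Introduction}

In Geography, two players take turns extending a single path in a graph, and whoever cannot extend it loses. If each player has a path of his own, we obtain Partizan Geography and its close relative Tron. Stewart \cite{st} introduced a scoring game of this kind, called Pirates and Treasure. Its rules are as follows.

\begin{enumerate}
\item The board is a finite simple undirected graph. The players, Left and Right, own ships that stand on given starting vertices. These vertices count as visited.
\item Every other vertex holds treasure of a given value.
\item A move takes one of the player's ships to a neighbouring vertex that no ship has visited, and the player collects the treasure there.
\item Play stops as soon as the player whose turn it is has no move. The larger total wins, and equal totals give a tie.
\end{enumerate}

Stewart showed that it is NP-hard to decide whether Left wins, even on planar graphs and grid graphs. He conjectured that the game is NP-hard on cubic graphs and on 3-connected graphs, and that it is PSPACE-complete in general. We first prove PSPACE-completeness on each of these classes. Except for full rectangular grids, our boards have treewidth at most three. We then show that, for a fixed number of ships, treewidth two is easy.

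\subsection{Path-Forming Games}

Suppose that each player has one ship, all values are $1$, and Left starts. Then Left wins exactly when Right is the first to be stuck, which is the winning condition of undirected Partizan Geography. Fraenkel and Simonson \cite{fs} proved that Partizan Geography is PSPACE-complete on directed graphs, and Fox and Geissler \cite{fg} proved it for undirected bipartite graphs. So Stewart's conjecture for unrestricted graphs already follows from \cite{fg}.

In Tron a player who is stuck passes, and the winner is the player who makes more moves in total. Bodlaender \cite{bo} proved PSPACE-completeness on directed graphs, and Miltzow \cite{mi} on undirected graphs. The reductions in \cite{fg,mi} do not give planarity, bounded degree or bounded treewidth. Okada \cite{ok} recently reached maximum degree three for the variant of Partizan Geography that uses up edges instead of vertices, and left its planar case open. On the algorithmic side, Bodlaender and Kloks \cite{bk} solved Tron on trees, and Bodlaender \cite{bo} solved ordinary vertex Geography in linear time for every fixed treewidth. Our results show that this last theorem does not extend to two paths unless $\mathrm{P}=\mathrm{PSPACE}$.

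We borrow three ideas from this work. A player sets a variable by choosing one side of a cycle, as in \cite{bo,fg,mi}. Long paths make cheating too slow, as in \cite{mi}. A literal is tested by a detour through the unused side of its cycle, as in \cite{ok}. The main difference is that our board has no clause gadgets. The formula is stored in the points at which the two ships can meet on one long path.

It is convenient to prove the reduction for Tron, with a margin.

\begin{definition}
Let each player have one ship, let Left start, and let a player who is stuck pass until both are stuck. A player \emph{outlasts his opponent by $k$} if he has a strategy that guarantees him at least $k$ more moves than his opponent.
\end{definition}

\subsection{An Example}

Take the path $L,v_1,\dots,v_5,R$, with the ships at its ends, and attach a leaf to one of the $v_i$. Give every vertex value $1$ and let Left start. He reaches $v_3$ on his third move. If the leaf is at $v_4$, then Right escapes onto it and the game is tied. If it is at any other $v_i$, then Left wins by one point. So a dead end on a path tests \emph{where} the ships meet. In our reduction the meeting point will record which detours Left has taken.

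\section{Complexity}

We reduce from the following problem.

\medskip
\noindent Problem: \textbf{Quantified 3-DNF}

\smallskip
\noindent Instance: A formula $\Phi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n\,\varphi$, where $\varphi$ is a disjunction of \emph{terms}, each a conjunction of three literals on distinct variables.

\smallskip
\noindent Question: Is $\Phi$ true?
\medskip

Up to padding with dummy variables, this is the complement of the corresponding problem for 3-CNF formulas, so it is PSPACE-complete \cite{sm}. Our target is the problem posed in \cite{st}.

\medskip
\noindent Problem: \textbf{Pirates and Treasure}

\smallskip
\noindent Instance: A graph with positive integer values on its vertices, and starting vertices $L$ and $R$ for one Left ship and one Right ship.

\smallskip
\noindent Question: Does Left, moving first, have a winning strategy?

\begin{theorem}\label{main}
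Pirates and Treasure is PSPACE-complete on each of the following classes.
\begin{enumerate}
\item[(a)] Induced subgraphs of the square grid with maximum degree and treewidth at most three, with all values equal to $1$.
\item[(b)] Connected cubic planar graphs of treewidth three, with all values equal to $1$.
\item[(c)] 3-connected cubic planar graphs of treewidth three, with values in $\{1,2\}$.
\item[(d)] Full rectangular grids, with values in $\{1,3,4\}$.
\end{enumerate}
\end{theorem}

Each move uses up a vertex, so a depth-first search of the game tree needs only polynomial space. For hardness we build one family of graphs $G_k$, and then adapt it to the four classes.

\subsection{Frames}

To \emph{truncate} a vertex $v$ of a cubic graph is to replace it by a triangle, each vertex of which takes over one edge of $v$. Equivalently, we keep $v$, subdivide any two of its edges, and join the two new vertices. Truncation preserves the class of 3-connected cubic planar graphs. To control treewidth, we keep track of which vertices may still be truncated.

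\begin{definition}
A 3-connected cubic planar graph, with some of its vertices declared \emph{free}, is \emph{good} if truncating all the free vertices gives a graph of treewidth at most three.
\end{definition}

A good graph is a minor of its truncation and has minimum degree three, so its treewidth is exactly three.

\begin{lemma}\label{trunc}
The graph $K_4$ with two free vertices is good. A good graph stays good if we truncate a free vertex and declare any two vertices of the resulting triangle free, but not the third.
\end{lemma}

\begin{proof}
Both statements follow if we show that truncating two vertices $x,y$ of a triangle $xyz$ preserves treewidth at most three. Write the new triangles as $xx_1x_2$ and $yy_1y_2$. Here $x$ and $y$ keep the edges that leave the old triangle, and $x_1z$, $y_1z$ and $x_2y_2$ are edges.

Some bag of the old tree decomposition contains $x,y,z$. Attach the bag $\{x,y,z,y_2\}$ to it. To this new bag attach $\{y,z,y_1,y_2\}$ and $\{x,z,x_2,y_2\}$, and to the latter attach $\{x,z,x_1,x_2\}$. This is a decomposition of the new graph of width three.
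\end{proof}

A \emph{frame} is built from three paths $A$, $B$ and $S$, called \emph{strands}, that run from a western vertex $u$ to an eastern vertex $w$. We add a nonempty sequence of \emph{rungs} from west to east. Each rung joins new vertices on two different strands, and the strands have no other inner vertices.

A frame with one rung is $K_4$, and adding the next rung is a truncation of $w$. So by Lemma~\ref{trunc}, every frame is good when $w$ and one end of each rung are free. We may choose which end.

\subsection{The Construction}

Given $\Phi$, put
\[
D=(8n)^7+1,\qquad \gamma_i=\sum_{r=0}^{6}i^rD^r\quad(1\le i\le 8n),\qquad J=\sum_{i=1}^{8n}\gamma_i .
\]
These numbers are polynomial in $n$. The \emph{code} of a set $I\subseteq\{1,\dots,8n\}$ is $\sum_{i\in I}\gamma_i$. The next lemma is a standard use of power sums.

\begin{lemma}\label{code}
A set of six elements does not share its code with any other set.
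\end{lemma}

\begin{proof}
The digits of the code of $I$ in base $D$ are $\sum_{i\in I}i^r$ for $0\le r\le6$. The first is $|I|$. If $|I|=6$, the others determine $\prod_{i\in I}(t-i)$ by Newton's identities.
\end{proof}

The \emph{block} of a variable $z$ consists of six consecutive rungs. In the following list, the two ends of each rung lie on the strands named below it:
\[
\begin{array}{cccccc}
aa' & p_zc_z & q_zd_z & p_{\bar z}c_{\bar z} & q_{\bar z}d_{\bar z} & bb'\\
A,B & A,S & A,S & B,S & B,S & A,B
\end{array}
\]
The rungs $aa'$ and $bb'$, with the parts of $A$ and $B$ between them, form the \emph{ring} of $z$; see Figure~\ref{block}. The ring consists of two paths from $a$ to $b$. The one through $p_\lambda$ and $q_\lambda$ is the \emph{side} of the literal $\lambda$. The rungs $p_\lambda c_\lambda$ and $q_\lambda d_\lambda$ are the \emph{links} of $\lambda$.

\begin{figure}[htb]
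\begin{center}
\begin{tikzpicture}[x=1.5cm,y=1.3cm]
\draw (-0.8,1)--(5.8,1) (-0.8,0)--(5.8,0) (0,-1)--(5,-1);
\draw[dashed] (-0.8,-1)--(0,-1) (5,-1)--(5.8,-1);
\draw[white,line width=6pt] (0,0.3)--(0,-0.3) (5,0.3)--(5,-0.3);
\draw (0,1)--(0,-1) (5,1)--(5,-1);
\draw[very thick] (1,1)--(1,0) (2,1)--(2,0) (3,-1)--(3,0) (4,-1)--(4,0);
\foreach \x/\y in {0/1,1/1,2/1,5/1,1/0,2/0,3/0,4/0,0/-1,3/-1,4/-1,5/-1}
  \fill (\x,\y) circle (2pt);
\node[left] at (-0.8,1) {$A$};
\node[left] at (-0.8,0) {$S$};
\node[left] at (-0.8,-1) {$B$};
\node[above] at (0,1) {$a$}; \node[above] at (1,1) {$p_z$};
\node[above] at (2,1) {$q_z$}; \node[above] at (5,1) {$b$};
\node[below] at (1,0) {$c_z$}; \node[below] at (2,0) {$d_z$};
\node[above] at (3,0) {$c_{\bar z}$}; \node[above] at (4,0) {$d_{\bar z}$};
\node[below] at (0,-1) {$a'$}; \node[below] at (3,-1) {$p_{\bar z}$};
\node[below] at (4,-1) {$q_{\bar z}$}; \node[below] at (5,-1) {$b'$};
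\end{tikzpicture}
\end{center}
\caption{A block, with its links in bold. The dashed edges are not in the core. The frame is planar, although this drawing has crossings.}\label{block}
\end{figure}

Let $H$ be the frame whose rungs are, from west to east:
\begin{itemize}
\item the blocks of $x_n,\dots,x_1$, each with its rungs in reverse order;
\item two rungs between $A$ and $B$, whose ends on $A$ are $L$ and then $R$;
\item the blocks of $y_1,\dots,y_n$;
\item $J+1$ rungs between $S$ and $B$, called \emph{spurs} and numbered $J,\dots,1,0$.
\end{itemize}
The end of a spur on $S$ is its \emph{foot}. Left's \emph{harbour} is the part of $A$ from $L$ to $u$, together with the rings of the $x_i$. Right's harbour is the part of $A$ from $R$ to $w$, together with the rings of the $y_i$. Put $g=d_{\bar y_n}$. The part of $S$ from $u$ to $g$ is the \emph{channel}, and the part from $g$ to $w$ is the \emph{corridor}.

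The \emph{core} is the subgraph of $H$ formed by the harbours, the channel, the corridor, the links and the spurs. In the core, $L$ and $R$ are leaves and the spurs are dead ends. Number the links $1,\dots,8n$. The code of a term is the code of the six links of its literals.

For $k\ge1$, we obtain $G_k$ by subdividing the edges of the core to the following lengths.
\begin{itemize}
\item The edges $ap_z$ and $q_zb$ of each block have length $2k$, and all other edges of the harbours and the channel have length $k$. Thus both sides of a ring have length $5k$. Let $M$ be the total length of the harbours and the channel.
\item Link $i$ has length $8\gamma_iM$, and each spur has length $4M$.
\item The corridor has length $\Lambda=16(J+1)M$. Put $m_j=\Lambda/2-4jM$. The foot of spur $j$ lies at distance $m_j-M$ from $g$ along the corridor if $j$ is the code of a term, and at distance $m_j+M$ otherwise.
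\end{itemize}
The feet are distinct inner vertices of the corridor, in the required order. The graph $G_k$ is planar, and has maximum degree and treewidth at most three. The graph $G_1$ can be built in polynomial time, and $G_k$ is obtained from it by replacing every edge with a path of length $k$.

\subsection{Playing on $G_k$}

A player \emph{sails honestly} if he passes through his rings in order, each along one side from $a$ to $b$, and continues to $u$ (for Left) or $w$ (for Right). In each ring he makes true the literal whose side he avoids. These are the only routes from $L$ to $u$, or from $R$ to $w$, inside a harbour, and they all have the same length. Honest players reach their $i$th rings after the same number of moves, so they set the variables in the order $x_1,y_1,\dots,x_n,y_n$.

\begin{lemma}\label{route}
Fix an honest route for Right and a term $T$.
\begin{enumerate}
\item[(i)] If Left sails honestly and $T$ is true, then his route extends to a path from $L$ to $g$ that avoids Right's route and uses exactly the links of $T$.
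\item[(ii)] Every path $P$ from $L$ to $g$ that avoids Right's route and uses exactly the links of $T$ begins with an honest route, and $T$ is true under the resulting assignment.
\end{enumerate}
\end{lemma}

\begin{proof}
We may work in the core. For (i), follow the channel from $u$ to $g$, replacing the edge $c_\lambda d_\lambda$ by the path $c_\lambda p_\lambda q_\lambda d_\lambda$ for each $\lambda$ in $T$.

For (ii), first let $\lambda$ be a literal of $T$ on some $y_i$. Since $P$ contains $p_\lambda$, Right avoided the side of $\lambda$, so $\lambda$ is true.

The edge $c_{x_1}c_{y_1}$ is a bridge of the core, so the part of $P$ to its west is a path from $L$ to $c_{x_1}$. Trace this path forwards from $L$ and backwards from the bridge. Suppose that the two traces enter the block of $z=x_i$ from the east, at $a$ and $c_z$ respectively. This holds for $i=1$. We show that the forward trace crosses the ring honestly, and that the traces leave to the west along $A$ and $S$.

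If $T$ has no literal on $z$, then no link of the block is used. The backward trace follows the channel. The forward trace follows one side to $b$, and must leave along $A$, since the other side leads only back to $a$.

Otherwise $T$ has exactly one literal $\lambda$ on $z$. The backward trace follows the channel to $c_\lambda$, and then takes the link to $p_\lambda$, because that link belongs to $P$. If it turned towards $a$, the two traces would join there, and $P$ would miss the link $q_\lambda d_\lambda$. So it goes to $q_\lambda$, takes that link to $d_\lambda$, and continues west along the channel. The forward trace must then take the other side of the ring to $b$ and leave along $A$. This makes $\lambda$ true.

By induction the traces pass through all $n$ blocks in this way and meet at $u$.
\end{proof}

\begin{lemma}\label{race}
Suppose that Right sails honestly, and that Left enters the corridor from $g$ after using a set of links with code $j$. If $j$ is the code of a term, then Left can outlast Right by $M$. Otherwise Right can outlast Left by $M$.
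\end{lemma}

\begin{proof}
Left reaches $g$ after $8jM+e_L$ moves, and Right reaches $w$ after $e_R$ moves, where $0\le e_L,e_R\le M$. So Left enters the corridor by move $(8J+1)M+1$. Right's moves from $w$ are forced until he reaches a foot, which takes at least $\Lambda/2-M=(8J+7)M$ moves. Hence both players know $j$ before either reaches a spur.

Put $h=\Lambda/2+4jM$. If unobstructed, Left reaches the point at distance $m_j+\delta$ from $g$ on move $h+\delta+e_L$, and Right reaches it on move $h-\delta+e_R$.

The player named in the statement heads for spur $j$. He reaches its foot between moves $h-M$ and $h$, whereas his opponent would reach it between moves $h+M$ and $h+2M$. So he gets there first, follows the spur, and makes at least $h+3M$ moves in all.

If the opponent stays in the corridor, he is stopped before this foot and makes fewer than $h+2M$ moves. Any foot that he can reach lies at least $3M$ before the point $m_j$, so he reaches it by move $h-2M$. Taking its spur also gives him at most $h+2M$ moves.
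\end{proof}

Call Left the \emph{favourite} if $\Phi$ is true, and Right the favourite otherwise.

\begin{lemma}\label{key}
On $G_k$ the favourite outlasts his opponent by $k$.
\end{lemma}

\begin{proof}
The links and the corridor are longer than $M$. So during the first $M$ rounds Left cannot reach Right's harbour, and Right cannot reach the channel or Left's harbour. Also $M\ge k$.

Suppose that $\Phi$ is true. Left sails honestly. He follows a winning strategy for $\Phi$ as long as Right stays on an honest route, and otherwise chooses his sides arbitrarily. When he is about to move from $u$, he knows whether Right has sailed honestly.

If so, some term $T$ is true. Left follows the path of Lemma~\ref{route}(i), which he completes before Right can cross the corridor, and Lemma~\ref{race} applies. If not, Left goes straight along the channel and reaches $g$ by move $M$. Every link is then a dead end for Right. Right cannot reach $w$ inside his harbour, since he has left the honest routes. So he makes at most $(8J+1)M$ moves, while Left follows the corridor and makes at least $\Lambda$.

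Now suppose that $\Phi$ is false. Right sails honestly, following a winning strategy for the universal player as long as Left stays on an honest route. He then follows the corridor. If Left never enters the corridor, then Left makes at most $(8J+1)M$ moves, and Right makes at least $\Lambda-1$.

Otherwise Left enters it from $g$, after using a set of links with some code $j$. If $j$ were the code of a term $T$, then by Lemma~\ref{code} he would have used exactly the links of $T$. By Lemma~\ref{route}(ii), he would have sailed honestly and $T$ would be true, which Right's strategy prevents. So Lemma~\ref{race} applies in Right's favour.
\end{proof}

On a larger board the opponent may leave $G_k$, say after $m$ moves. The favourite can then \emph{pretend} that the opponent continues to play legally in $G_k$. This gives the favourite a route of at least $m+k$ moves in all, which he can follow as long as the real opponent does not obstruct it.

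\subsection{Grid Graphs and Cubic Graphs}

We use the following theorem \cite{tt,va}. Given a planar graph of maximum degree at most four, one can compute in polynomial time a drawing in a square grid of polynomial size, in which the vertices are distinct lattice points and the edges are lattice paths that meet only at common ends.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Give every vertex of $G_k$ value $1$. By Lemma~\ref{key}, the favourite can ensure that his opponent is stuck first. So Left wins if and only if $\Phi$ is true. It remains to embed some $G_k$ in the grid.

Draw $G_1$ as above. Let $\ell$ be the greatest length of an edge in the drawing, put $\sigma=4\ell$, and scale by $3\sigma$. On each edge choose one segment that had length $1$ before scaling. Translate coordinates so that it runs from $(0,0)$ to $(3\sigma,0)$, exchanging the axes if it is vertical.

For $x=\sigma,\sigma+2,\dots,2\sigma-2$, we may replace the step from $(x,0)$ to $(x+1,0)$ by a detour that goes up at most $\sigma-1$ units, across, and down again. Detours on different segments are disjoint, and their new points avoid the scaled grid lines. In this way we can add any even length up to $\sigma(\sigma-1)\ge3\sigma\ell$. All scaled lengths are even, so we can give every edge length exactly $3\sigma\ell$.

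Finally, scale by $2$. This turns any subgraph of the grid into an induced subgraph. The result is $G_k$ with $k=24\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $Q$ be $K_4$ with one edge subdivided. For each vertex $v$ of $G_6$, take $3-\deg v$ copies of $Q$ and join $v$ to the vertex of degree two in each. The graph is now connected, cubic, planar and of treewidth three. Give every vertex value $1$.

A ship that enters a copy of $Q$ cannot leave it, and makes at most five moves there. The favourite follows Lemma~\ref{key} with $k=6$, pretending if necessary. He has more moves than his opponent, so the opponent is stuck first.
\end{proof}

The same two proofs show that undirected Partizan Geography, and Tron with given starting vertices, are PSPACE-complete on the graphs in (a) and (b).

\subsection{3-Connected Cubic Planar Graphs}

A 3-connected board must offer many routes that are not in $G_k$. We make these routes slow and poor in treasure, and give a player who is ahead a quick way to end the game.

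\begin{lemma}\label{host}
In polynomial time we can construct a good graph that contains $G_k$ as a subgraph, for some $k\ge2$, together with a set of free vertices outside $G_k$, called \emph{markers}. Every path that joins two distinct vertices of $G_k$ and uses no edge of $G_k$ contains a marker.
\end{lemma}

\begin{proof}
For each strand edge $e$ of $H$, insert an extra rung with one end $v_e$ inside $e$. The result is still a frame, so it is good with every $v_e$ and one end of each original rung free. For each original rung $e$, truncate its free end by subdividing $e$ and one strand edge. Let $v_e$ be the new vertex on $e$, and declare it free.

We now have a good graph that consists of a subdivision of $H$ and some extra edges. Each edge $e$ of $H$ has become a path with a free inner vertex $v_e$, and each extra edge has some $v_e$ as an end. Let $k$ be one more than the greatest length of these paths.

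To \emph{stretch} $e$, truncate $v_e$ by subdividing one of its edges on the path of $e$ and its edge off that path. Declare both new vertices free. The one on the path becomes $v_e$, and the other is a marker. The graph stays good by Lemma~\ref{trunc}. The path of $e$ gains one edge, and the other paths are unchanged.

Stretch each edge of the core until it has its length in $G_k$. That length is at least $k$, so at least one stretch is needed. Stretch every other edge $e$ of $H$ once, and make its final $v_e$ a marker as well.

Every edge outside the subdivision of $H$ now has a marker as an end. A path as in the statement either uses such an edge, or runs through the whole of a subdivided edge of $H$ that is not in the core. In both cases it contains a marker.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Let the graph of Lemma~\ref{host} have $N$ vertices, and put $t=N+20$. We replace each marker by a \emph{reef}, as follows. Truncate it to a triangle $\pi_1\pi_2\pi_3$ with $\pi_1$ and $\pi_2$ free. Then truncate each of $\pi_1$ and $\pi_2$ a further $t$ times. Each time, the vertex on the outgoing edge keeps the name and stays free. By Lemma~\ref{trunc}, the final graph is 3-connected, cubic, planar and of treewidth three. Give value $2$ to the vertices of $G_k$ and value $1$ to all others.

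A reef is a ladder with rails $\alpha_1\cdots\alpha_{2t}$ and $\beta_1\cdots\beta_{2t}$ and edges $\alpha_i\beta_i$, together with three \emph{ports}. The port $\pi_1$ is joined to $\alpha_1$ and $\beta_1$, the port $\pi_2$ is joined to $\alpha_{2t}$ and $\beta_{2t}$, and $\pi_3$ subdivides $\alpha_t\alpha_{t+1}$. Inside the reef the ports are more than $t$ apart. A ship that enters at $\pi_1$ or $\pi_3$ is stuck after following the route
\[
\pi_1,\alpha_1,\alpha_2,\beta_2,\beta_1
\qquad\text{or}\qquad
\pi_3,\alpha_t,\alpha_{t-1},\beta_{t-1},\beta_t,\beta_{t+1},\beta_{t+2},\alpha_{t+2},\alpha_{t+1},
\]
and the case of $\pi_2$ is symmetric. Each of these \emph{traps} takes at most nine moves and stays within distance three of its port.

The favourite follows Lemma~\ref{key}. If his opponent never leaves $G_k$, then the opponent is stuck first and every move is worth $2$. So Left wins if and only if he is the favourite.

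Suppose instead that the opponent first leaves $G_k$ on his move $m+1$. By Lemma~\ref{host}, this move takes him to a vertex of value $1$. The favourite makes his own move $m+1$ in $G_k$, so he leads by one point after that round. He then moves arbitrarily until he is stuck or enters a reef, where he follows the trap. This takes at most $N+9$ further moves.

In that time the opponent makes at most $N+11$ moves, counting move $m+1$. If he enters a reef, he cannot come within distance three of another of its ports. So he cannot obstruct the trap. He also cannot cross a reef, so by Lemma~\ref{host} he never returns to $G_k$.

Thus every later move earns the opponent $1$ and the favourite at least $1$. If Left is the favourite, he makes at least as many moves as Right, and wins. If Right is the favourite, then Left makes at most one move more than Right, and at best ties.
\end{proof}

\subsection{Rectangular Grids}

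Stewart defines a grid graph to be a full rectangle. On such a board there are no walls, so the treasure alone must keep the ships on course.

\begin{proof}[Proof of Theorem~\ref{main}(d)]
Take the embedding of $G_k$ from part (a), where $k\ge2$, and scale it by $200$. Each edge becomes a straight \emph{track} of length $200$ between two \emph{junctions}. Right starts at $R$. Left starts at the midpoint of the track at $L$, and the half behind him is discarded.

Attach a \emph{whirlpool} to each track vertex whose distance from the nearest junction is a positive multiple of $10$. In coordinates where that vertex is $(0,0)$ and the track follows the first axis, the whirlpool consists of
\[
(0,1),\ (0,2),\ (1,2),\ (1,3),\ (1,4),\ (0,4),\ (-1,4),\ (-1,3),\ (0,3).
\]
A ship that visits these nine vertices in order is stuck. Distinct whirlpools are disjoint and nonadjacent, and each is adjacent to only one track vertex.

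The board is a rectangle of polynomial size containing the whole picture. Tracks and whirlpools have value $3$, except that the first track vertex after $R$ has value $4$. All other vertices have value $1$, and we call them \emph{poor}.

While the ships follow the tracks, Left is at a junction after moves $100,300,\dots$, and Right after moves $0,200,\dots$. Regard each choice of a track as a move in $G_k$, with Left's initial half-track as the first move. These choices alternate, and the junctions are reached in the order in which they are chosen. The favourite chooses by Lemma~\ref{key}. He starts pretending if the opponent leaves the tracks or makes a choice that is illegal in $G_k$.

Suppose that the opponent makes $m$ legal choices. An illegal choice leads towards a junction that is visited before he arrives. So he is stuck or leaves the tracks by move $200(m+1)$. The favourite has a route along the tracks of length at least $200(m+2)-100$, which leaves at least $100$ moves in reserve.

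Each of the favourite's tracks joins two of his own junctions, so the players use different tracks. After every full round on the tracks, their distances to their nearest junctions add up to $100$. If their tracks share a junction, their distance in the grid is the sum of their distances to it. Otherwise it is at least $200$. In either case the ships are at least $100$ apart. Hence, for $40$ rounds after the last such round, the opponent cannot obstruct the favourite.

Within ten moves of that round, an opponent who leaves the tracks is stuck or has visited a poor vertex. Once he visits a poor vertex, the favourite continues for at most $20$ moves to the next whirlpool and follows it. The game then ends within the $40$ rounds. So the favourite never visits a poor vertex, and the opponent either visits one or is the player who ends the game by being stuck.

Let Left make $l$ moves and Right make $r$, so that $l\in\{r,r+1\}$. If Left is the favourite, he collects at least $3l$. Right either visits a poor vertex and collects at most $3r-1$, or is stuck with $l=r+1$ and collects at most $3r+1$. Left wins in both cases.

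If Right is the favourite, he collects $3r+1$. Left either visits a poor vertex and collects at most $3l-2\le3r+1$, or is stuck with $l=r$ and collects at most $3r$. Left wins in neither case.
\end{proof}

\section{The Game on Graphs of Treewidth Two}

We now allow several ships, and integer values of either sign. The \emph{final score} is Left's total minus Right's total, when Left plays to maximise this difference and Right plays to minimise it.

\begin{theorem}\label{easy}
Fix the total number $s$ of ships. On graphs of treewidth at most two, with integer values given in binary, the final score can be computed in polynomial time for either starting player.
\end{theorem}

A ship may have exponentially many routes on such a graph. However, the routes leave only polynomially many different regions in which to continue.

\begin{lemma}\label{count}
Let $G$ have $N\ge3$ vertices and treewidth at most two. As $X$ ranges over the unions of the vertex sets of at most $s$ paths, only $N^{O(s)}$ different sets occur as components of $G-X$.
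\end{lemma}

\begin{proof}
The graph $G$ is a spanning subgraph of a 2-tree, that is, a graph built from a triangle by repeatedly joining a new vertex to both ends of an edge. Let $\mathcal T$ have the edges and triangles of this 2-tree as its nodes, each viewed as a set of vertices, and join each triangle to its three edges. By induction, $\mathcal T$ is a tree decomposition of $G$ with fewer than $3N$ nodes.

Let $C$ be a component of $G-X$. Deleting an edge of $\mathcal T$ splits it into two sides. The vertices that occur on both sides form the two-element node $E$ at that edge. We use two facts.
\begin{enumerate}
\item[(1)] A connected subgraph with a vertex on each side meets $E$.
\item[(2)] If $E$ meets $C$, and one of the paths has both ends on the same side, then all its vertices occur on that side.
\end{enumerate}
The first holds in every tree decomposition. For the second, a path that left the side and came back would use both vertices of $E$, but one of them is not in $X$.

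Choose $z\in C$. Mark one node containing $z$, and one node containing each end of each path. Let $\mathcal T_0$ be the smallest subtree containing the marked nodes. The nodes of $\mathcal T_0$ that meet $C$ form a subtree $\mathcal T_1$. Let $W$ be their union.

We claim that every $x\in X$ with a neighbour $c\in C$ lies in $W$. This is clear if the node $\{c,x\}$ is in $\mathcal T_0$. Otherwise consider the edge by which the route to this node leaves $\mathcal T_0$, and its set $E$. By (1), $E$ meets $C$, so the end of this edge in $\mathcal T_0$ belongs to $\mathcal T_1$. By (2), $x$ occurs on both sides, so $x\in E\subseteq W$. Hence $C$ is the component of $z$ in $G-(X\cap W)$, and it suffices to count the sets $X\cap W$.

Call a node of $\mathcal T_1$ \emph{special} if it is marked, has degree at least three in $\mathcal T_0$, or has degree at most one in $\mathcal T_1$. There are at most $2s+1$ nodes of each kind, and the special nodes determine $\mathcal T_1$. Its other nodes form $O(s)$ chains, in which every node is unmarked and has degree two in both trees. A triangle in a chain is the union of its two neighbours in $\mathcal T_1$. So it is enough to know $X$ on the special nodes, and on the two-element nodes $E_1,\dots,E_r$ of each chain, listed in order.

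Removing a chain splits $\mathcal T_0$ into two parts. Suppose that one of the paths has a marked node in each part. By (1) it meets every $E_i$, so every $E_i$ has one vertex in $X$ and one in $C$. Since $E_i$ and $E_{i+1}$ share exactly one vertex, $X\cap E_1$ determines every $X\cap E_i$.

Otherwise each path has both its marked nodes in one part. Apply (2) at the edge that leads from $E_1$ or $E_r$ towards that part. It shows that $X$ meets $E_1\cup\dots\cup E_r$ only in $E_1\cup E_r$.

So $X\cap W$ is determined by the special nodes, together with a bounded number of bits for each special node and each chain. With the choice of $z$, this gives $N^{O(s)}$ possibilities for $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{easy}]
The \emph{state} of a position consists of the player to move, the locations of the ships, and the set $U$ of unvisited vertices that some ship can reach through unvisited vertices. From the state we can compute, in polynomial time, the legal moves, their values and the states that follow.

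Let $X$ be the set of visited vertices, and let a ship stand at $v$. Since $v$ is an end of that ship's path, $X\setminus\{v\}$ is a union of at most $s$ paths. The vertices that the ship can reach, together with $v$, form a component of $G-(X\setminus\{v\})$. Applying Lemma~\ref{count} to each ship shows that only $N^{O(s^2)}$ states arise on a graph with $N$ vertices.

Every move shrinks $U$, so these states form an acyclic graph. We generate it from the initial state, and compute the optimal remaining score of each state by backward induction.
\end{proof}

\section{Conclusion}

With one ship for each player, Pirates and Treasure is solvable in polynomial time up to treewidth two, and is PSPACE-complete at treewidth three, even on 3-connected cubic planar graphs. This proves Stewart's conjecture on cubic and 3-connected graphs in a stronger form. The bound on treewidth is best possible unless $\mathrm{P}=\mathrm{PSPACE}$.

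In parts (c) and (d) of Theorem~\ref{main}, we used unequal values to punish a ship that leaves its course. We do not know whether they are needed.

\begin{problem}
With all values equal to $1$, is Pirates and Treasure PSPACE-complete on 3-connected cubic planar graphs? Who wins on a full rectangular grid, for given starting vertices?
\end{problem}

\end{document}
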